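\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Lat}{\mathbf{L}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathbf{Ch}}
\newcommand{\Out}{\mathbf{Out}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tp}{\intercal}

\title{Polynomial Generalized Independent Noise Condition for\\ Estimating Latent Causal Structure without Pure Children}
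\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information and computation are needed to learn a linear non-Gaussian causal model with latent variables. The Generalized Independent Noise (GIN) condition of Xie et al.\ identifies a latent hierarchy in which each group of $p$ latent variables has $2p$ pure children. We propose a Polynomial GIN (PGIN) condition, which contains GIN as a special case of degree two, and give graphical criteria under which its low-degree instances determine the model. Pure children can then be replaced by a Hall-type condition: every nonempty set $S$ of latent variables has more than $|S|$ children outside $S$. Cycles and observed parents of latent variables are allowed. Under this condition and for generic parameters, the third and fourth cumulants yield the number of latent variables and the mixing matrix in polynomial time. They also yield a sparsest graph in the distributional equivalence class, in polynomial time when out-degrees are bounded. In a hierarchy, $p+1$ children per group suffice at order five, which permits $\binom n2$ latent variables behind $n$ observed ones. For an arbitrary irreducible graph, order $2\tau+2$ suffices, where $\tau$ is an explicit expansion parameter. This order is optimal in the worst case for every $\tau\ge1$.
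\end{abstract}

\section{Introduction}

In a linear causal model, non-Gaussian noise reveals causal directions. When all variables are observed, it is enough to test regression residuals for independence \citep{shimizu}. When the variables of interest are hidden, one must also find out how many there are and how they are connected. Three lines of work address this task.

The first line tests independence between linear combinations of observed variables \citep{triad,tin}. With the GIN condition, \citet[Theorem 6]{xie} identify an acyclic latent hierarchy in which no observed variable causes a latent one, and each latent variable belongs to a group of some size $p$ with $2p$ pure children and $2p+1$ neighbors. \citet{jin} allow latent variables anywhere in the graph, and \citet{liliu} obtain polynomial running time, both with pure children. \citet{surrogate} and \citet{cgh} instead give each latent variable an observed child with restricted parents. \citet{xia} relax purity by optimizing a conditional independence criterion.

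The second line uses overcomplete independent component analysis (OICA). The full distribution determines the mixing matrix \citep{eriksson}. From this fact, \citet{adams} characterize the uniquely identifiable acyclic graphs, and \citet{dai} characterize distributional equivalence for arbitrary graphs. These results settle what is identifiable in principle. However, they take the mixing matrix as an input, and they do not bound the order of the statistics or the computation needed to obtain it. Guarantees for generic mixing matrices do not fill this gap, because a causal graph forces linear dependencies among the columns.

The third line works with cumulants \citep{schkoda,chen,caihara}. It handles mutually independent latent confounders, and the order it uses grows with their number. For instance, \citet{schkoda} use an order above $\ell+2$ for a pair of variables with $\ell$ confounders.

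We therefore ask which graphs can be recovered from statistics of a fixed order by linear algebra. We find that counting children gives a sufficient condition, and that purity plays no role in it. Write $\Out(S)$ for the children of $S$ outside $S$. Our contributions are as follows.
\begin{enumerate}
\item We define the PGIN condition and give its mathematical characterization and graphical criteria (Theorems \ref{thm:math} and \ref{thm:graph}).
\item We prove that cumulants of orders three and four suffice whenever $|\Out(S)|>|S|$ for all nonempty latent sets $S$ (Theorem \ref{thm:main}). This class strictly contains the pure-children and surrogate classes (Proposition \ref{prop:classes}).
\item For hierarchies, we lower the requirement of \citet{xie} from $2p$ pure children to $p+2$ children at order four and $p+1$ children at order five. These children may have other parents.
\item For every irreducible graph we bound the required order by $2\tau+2$, where $\tau=\max_S\lceil |S|/(|\Out(S)|-1)\rceil$, and we prove a matching lower bound (Theorem \ref{thm:lower}). We also show that independence tests between linear statistics cannot cover the class in item 2 (Theorem \ref{thm:gin}).
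\end{enumerate}

Section \ref{sec:back} sets up the model, and Section \ref{sec:pgin} develops the PGIN condition. Section \ref{sec:est} presents the algorithm and the main theorem. Section \ref{sec:opt} gives the lower bounds, and Section \ref{sec:con} concludes. Appendix \ref{app:prev} lists the ideas we borrow, and Appendix \ref{app:proofs} contains the proofs.

\section{Background}\label{sec:back}

\subsection{Notation}

Table \ref{tab:sym} collects the main symbols. A statement holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial. A \emph{form} is a real homogeneous polynomial. A \emph{circuit} of a matrix is a nonzero kernel vector with minimal support.

\begin{table}[ht]
\centering\small
\caption{Main symbols.}\label{tab:sym}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\G$ & A directed graph on $\V=\X\cup\Lat$, possibly cyclic, without self-loops\\
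$\X$, $\Lat$ & The observed and the latent variables, with $n=|\X|$ and $m=|\V|$\\
$\Ch(S)$ & All children of members of $S$\\
$\Out(S)$, $\Gamma(S)$ & $\Ch(S)\setminus S$ and $S\cup\Ch(S)$, respectively\\
$\Delta$ & The maximum out-degree of $\G$\\
$\Sym^d$ & The symmetric tensors of order $d$ on $\R^n$\\
$\iota_u$ & Contraction with $u$, so that $\iota_u a^{\otimes d}=(u^\tp a)\,a^{\otimes(d-1)}$\\
$c\wedge a$ & $c\otimes a-a\otimes c$\\
$E$ & The $n\times m$ matrix that selects the observed coordinates\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Linear Non-Gaussian Causal Model}

The variables satisfy $\V=B\V+\varepsilon$. Here $B_{wv}\ne0$ only if $v\to w$ in $\G$, the matrix $I-B$ is invertible, and the noises $\varepsilon_v$ are independent, nonconstant and non-Gaussian. Thus
\[
\X=A\varepsilon,\qquad A=E(I-B)^{-1}.
\]
We write $a_v$ for the columns of the mixing matrix $A$, and put $\W_d=\spn\{a_v^{\otimes d}:v\in\V\}$. When moments of order $d$ exist, the $d$th cumulant tensor of $\X$ is
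\begin{equation}\label{eq:cum}
T_d=\sum_{v}\kappa_d(\varepsilon_v)\,a_v^{\otimes d}.
\end{equation}

Following \citet{dai}, we call $\G$ \emph{irreducible} if $|\Out(S)|\ge2$ for every nonempty $S\subseteq\Lat$. They show that every graph generates the same observed distributions as an irreducible one. Since $A(I-B)=E$, the columns indexed by $\Gamma(S)$ span at most $|\Out(S)|$ dimensions. Hence $\G$ is irreducible whenever any two columns of $A$ are linearly independent.

\begin{Definition}[Equivalence]
Let $\M(\G)$ be the Zariski closure of the set of mixing matrices of $\G$ with arbitrarily rescaled columns. Two graphs are \emph{equivalent} if these sets agree up to a permutation of columns.
\end{Definition}

For irreducible graphs, being equivalent is the same as generating the same set of observed distributions \citep[Lemmas 1--3]{dai}. The equivalence class is therefore the most that observational data can determine.

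\section{PGIN Condition and Its Graphical Representation}\label{sec:pgin}

We first recall the GIN condition, then extend it, and finally connect the extension to the graph.

\subsection{Generalized Independent Noise Condition}

\begin{Definition}[GIN Condition, \citealp{xie}]
Let $\mathbf Y,\mathbf Z\subseteq\X$, and let $\omega\neq0$ solve $\omega^\tp\mathrm{Cov}(\mathbf Y,\mathbf Z)=0$. The pair $(\mathbf Z,\mathbf Y)$ satisfies GIN when $\omega^\tp\mathbf Y\CI\mathbf Z$.
\end{Definition}

Let $\psi(s)=\log\mathbb E\exp(\mathrm i s^\tp\X)$, which is well defined and continuous near $s=0$. If $u^\tp\X\CI z^\tp\X$, the mixed derivative of $\psi$ in the directions $u$ and $z$ vanishes. This suggests allowing other differential operators.

\subsection{Polynomial Generalized Independent Noise Condition}

\begin{Definition}[PGIN Condition]
A form $f$ on $\R^n$ of positive degree satisfies PGIN if $f(\nabla)\psi=0$ near the origin.
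\end{Definition}

Derivatives are taken in the sense of distributions, so no moments are required. The condition is linear in $f$, and the PGIN forms of a given degree make up a vector space.

\begin{Theorem}[Mathematical Characterization of PGIN]\label{thm:math}
Suppose that any two columns of $A$ are linearly independent. Then $f$ satisfies PGIN if and only if $f(a_v)=0$ for all $v\in\V$. Equivalently, $\W_d$ is the annihilator of the PGIN forms of degree $d$.
\end{Theorem}

\begin{Proposition}[Connection between GIN and PGIN]\label{prop:conn}
Under the same assumption, $u^\tp\X\CI z^\tp\X$ if and only if $(u^\tp x)(z^\tp x)$ satisfies PGIN. Moreover, $\omega^\tp\mathbf Y\CI\mathbf Z$ if and only if $(\omega^\tp x_{\mathbf Y})\,x_j$ satisfies PGIN for each $j\in\mathbf Z$.
\end{Proposition}

\subsection{Graphical Criteria of PGIN Condition}

The degree that is needed depends on how many latent variables act through how few children.

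\begin{Definition}[Latent Load]
The \emph{load} of an irreducible graph is
\[
\tau(\G)=\max_{\emptyset\ne S\subseteq\Lat}\left\lceil\frac{|S|}{|\Out(S)|-1}\right\rceil .
\]
We set $\tau(\G)=0$ if $\Lat=\emptyset$, and $\tau(\G)=\infty$ if $\G$ is not irreducible.
\end{Definition}

In particular, $\tau(\G)\le1$ is the Hall-type condition $|\Out(S)|>|S|$. A deep hierarchy can have a large load even when each layer has a small one. The next operation accounts for this.

\begin{Definition}[$\sigma$-Peeling]
Let $\sigma\in\{1,2\}$. Let $\emptyset\ne P\subseteq\Lat$ and $C\subseteq\X$ satisfy $|\Ch(S)\cap C|\ge|S|+\sigma$ for every nonempty $S\subseteq P$. A \emph{$\sigma$-peeling} deletes the vertices in $C$ and declares the vertices in $P$ observed.
\end{Definition}

\begin{Condition}[$k$-Admissible Structure]\label{cond}
Let $k\ge2$. The graph $\G$ is \emph{$k$-admissible} if some sequence of $1$-peelings, possibly empty, turns it into a graph of load at most $k-1$. It is \emph{strongly $k$-admissible} if this can be done with $2$-peelings.
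\end{Condition}

Every irreducible graph is strongly $k$-admissible for $k=\max\{2,\tau(\G)+1\}$. Peeling is used only in the analysis, and the algorithm never searches for it.

For $t\in\R^{\V}$, define the \emph{lifted columns} $\hat a_v=(a_v,t_v)\in\R^{n+1}$. The extra coordinate will be a ratio of two noise cumulants. We need two properties:
\begin{itemize}
\item[$(\mathrm I_k)$] The tensors $a_v^{\otimes k}$, $v\in\V$, are linearly independent.
\item[$(\mathrm J_k)$] If $c_v\in\R^{n+1}$ and $\sum_v(c_v\wedge\hat a_v)\otimes a_v^{\otimes(k-1)}=0$, then each $c_v$ is a multiple of $\hat a_v$.
\end{itemize}
Under $(\mathrm I_k)$, the PGIN forms of degree $k$ have codimension $m$, so they count the latent variables. Property $(\mathrm J_k)$ will let us find the forms of degree $k+1$ without raising the cumulant order.

\begin{Theorem}[Graphical Criteria of PGIN]\label{thm:graph}
Let $k\ge2$ and let $B$ be generic.
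\begin{enumerate}
\item If $\G$ is $k$-admissible, then $(\mathrm I_k)$ holds.
\item If $\G$ is strongly $k$-admissible, then $(\mathrm J_k)$ holds for generic $t$.
\item If $\tau(\G)\le k-1$, then $(\mathrm J_k)$ holds whenever $t$ is orthogonal to no circuit of $A$. It holds for every $t$ if $|S|<(k-1)(|\Out(S)|-1)$ for all nonempty $S\subseteq\Lat$.
\end{enumerate}
\end{Theorem}

\section{PGIN for Estimating Causal Structure with Latent Variables}\label{sec:est}

We now compare Condition \ref{cond} with earlier assumptions, give two identification criteria, and assemble them into an algorithm.

\subsection{Structural Conditions for Identifiability}

The smallest value, $k=2$, already covers the following classes.

\begin{Proposition}[Classes of $2$-Admissible Structures]\label{prop:classes}
An acyclic graph has load at most one in each of the following cases.
\begin{itemize}
\item[(i)] Every latent variable lies in a latent set $\mathcal L$ that has $2|\mathcal L|$ children with no parent outside $\mathcal L$. These children split into two halves, each with an invertible matrix of coefficients from $\mathcal L$.
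\item[(ii)] Every latent variable $\ell$ has at least two children. One of them is an observed variable whose other latent parents are all ancestors of $\ell$.
\end{itemize}
The following holds for every graph.
\begin{itemize}
\item[(iii)] Let $\Lat$ be partitioned into $\mathcal L_1,\dots,\mathcal L_h$. Suppose that there are disjoint sets $C_j\subseteq\X\cup\mathcal L_1\cup\dots\cup\mathcal L_{j-1}$ with $|\Ch(S)\cap C_j|\ge|S|+\sigma$ for all nonempty $S\subseteq\mathcal L_j$. Then $\G$ is $2$-admissible if $\sigma=1$, and strongly $2$-admissible if $\sigma=2$.
\end{itemize}
\end{Proposition}

Case (i) contains the minimal latent hierarchical structures of \citet{xie}.\footnote{We read their rank requirement as applying to each half of the pure children, which is how the proof of their Theorem 5 uses it. An irreducible graph that meets only a weaker reading is still $k$-admissible for some $k$.} With $|\mathcal L|=1$ it is the two-pure-children assumption. Case (ii) contains the structures of \citet{surrogate} and \citet{cgh}. In case (iii), it suffices that each group of $p$ latent variables points to all of $p+\sigma$ children reserved for it. All further edges are unrestricted.

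\begin{Example}
Let $p$ latent variables be parents of all $n\ge2$ observed variables, with arbitrary other edges. Then $\tau=\lceil p/(n-1)\rceil$. So the load is one as soon as $n\ge p+1$, whereas the condition of \citet{xie} needs $n\ge2p+1$.
\end{Example}

\begin{Example}
Place latent layers of sizes $n-1,n-2,\dots,1$ above $n$ observed variables. Let the $i$th vertex of each layer point to vertices $i$ and $i+1$ of the layer below. This pyramid is $2$-admissible and has $\binom n2$ latent variables. No $2$-admissible graph has more, since $(\mathrm I_2)$ forces $m\le\binom{n+1}2$. Layers of sizes $n-2,n-4,\dots$, with three consecutive children per vertex, give a strongly $2$-admissible graph with $\lfloor(n-1)^2/4\rfloor$ latent variables. By contrast, cases (i) and (ii) allow at most $n-1$.
\end{Example}

\subsection{Two Basic Identification Criteria}

The first criterion computes $\W_{k+1}$, and hence the PGIN forms of degree $k+1$, from cumulants. For $F\in\Sym^k$, let $T_d[F]\in\Sym^{d-k}$ be the contraction of $T_d$ with $F$. Define
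\begin{align*}
\U&=\{(T_{2k}[F],\,T_{2k-1}[F]):F\in\Sym^k\},\qquad \U_0=\{T_{2k}[F]:F\in\Sym^k\},\\
\U^+&=\{(R,R')\in\Sym^{k+1}\times\U_0:(\iota_{e_i}R,\,\iota_{e_i}R')\in\U\text{ for }i=1,\dots,n\}.
\end{align*}
Each of these spaces is obtained from the cumulants by linear algebra.

\begin{Proposition}[Identifying PGIN Forms]\label{prop:forms}
Assume $(\mathrm I_k)$.
\begin{enumerate}
\item If every $\kappa_{2k+1}(\varepsilon_v)$ is nonzero, then $\W_{k+1}=\{T_{2k+1}[F]:F\in\Sym^k\}$.
\item If every $\kappa_{2k}(\varepsilon_v)$ is nonzero and $(\mathrm J_k)$ holds for $t_v=\kappa_{2k-1}(\varepsilon_v)/\kappa_{2k}(\varepsilon_v)$, then $\W_{k+1}$ is the projection of $\U^+$ onto its first component.
\end{enumerate}
\end{Proposition}

The second criterion is the standard simultaneous diagonalization step \citep{leurgans}.

\begin{Proposition}[Identifying Noise Directions]\label{prop:dir}
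Assume $(\mathrm I_k)$, and let $u,z\in\R^n$ be generic. Then $\iota_u:\W_{k+1}\to\W_k$ is invertible, and $\iota_u^{-1}\iota_z$ has $m$ distinct real eigenvalues. Its eigenvectors $R_v$ satisfy $\iota_u^{-1}\iota_{e_i}R_v=(A_{iv}/u^\tp a_v)R_v$ for every $i$.
\end{Proposition}

\subsection{Structure Identification}

\subsubsection{Low-Order Causal Structure Learning (LoCaSL)}

Algorithm \ref{alg} has two phases. Only the first one uses the data.

\begin{algorithm}[ht]
\caption{LoCaSL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An integer $k\ge2$ and one of the inputs (a)--(c) of Theorem \ref{thm:main}
\STATE // \emph{Phase I: Locate latent variables}
\STATE Compute $\W_{k+1}$ by Theorem \ref{thm:math} or Proposition \ref{prop:forms}, and set $m=\dim\W_{k+1}$;
\STATE Draw standard Gaussian vectors $u,z$ and compute $\tilde A$ by Proposition \ref{prop:dir};
\STATE // \emph{Phase II: Infer causal structure}
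\STATE Find an invertible $Q$ with $\tilde AQ=E$ and the fewest nonzero entries;
\STATE Permute the rows of $Q$ so that its diagonal has no zero;
\ENSURE $\tilde A$, and the graph with an edge $v\to w$ whenever $w\ne v$ and $Q_{wv}\ne0$
\end{algorithmic}
\end{algorithm}

\subsubsection{Phase I: Locating Latent Variables}

Phase I finds the number $m-n$ of latent variables and a matrix $\tilde A$ that equals $A$ up to the order and scale of its columns. All levels of a hierarchy are found at once, with no search over clusters.

\subsubsection{Phase II: Inferring Causal Structure}

The matrix $Q$ plays the role of $I-B$. It is invertible and solves $\tilde AQ=E$ exactly when its observed columns solve $\tilde Aq_i=e_i$ and its latent columns form a basis of $\ker\tilde A$. These requirements can be handled separately. For each $q_i$, we try supports in order of increasing size. For the latent columns, we list the circuits in order of increasing support size and keep those independent of the ones already kept \citep{coleman}.

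\begin{Proposition}[Identifying a Sparsest Equivalent Graph]\label{prop:sparse}
For generic $B$, Phase II returns a graph equivalent to $\G$, and no equivalent graph has fewer edges. It uses $m^{\Delta+O(1)}$ arithmetic operations.
\end{Proposition}

\subsubsection{Summary of Identification}

\begin{Theorem}[Identifiability of Latent Causal Structure]\label{thm:main}
Let $k\ge2$, let $\G$ be $k$-admissible, and let $B$ be generic. Suppose that LoCaSL receives any one of the following inputs:
\begin{itemize}
\item[(a)] a basis of the PGIN forms of degree $k+1$, with no further assumption on the noises;
\item[(b)] $T_{2k+1}$, where every $\kappa_{2k+1}(\varepsilon_v)$ is nonzero;
\item[(c)] $T_{2k-1}$ and $T_{2k}$, where $\G$ is strongly $k$-admissible, every $\kappa_{2k}(\varepsilon_v)$ is nonzero, and the ratios $t_v=\kappa_{2k-1}(\varepsilon_v)/\kappa_{2k}(\varepsilon_v)$ are generic or as in Theorem \ref{thm:graph}(3).
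\end{itemize}
Then, with probability one, it returns the number of latent variables, the mixing matrix up to the order and scale of its columns, and a sparsest graph equivalent to $\G$. Phase I takes $n^{O(k)}$ arithmetic operations and one eigendecomposition of size $m\le n^k$. Phase II takes $m^{\Delta+O(1)}$ operations.
\end{Theorem}

With $k=2$, part (c) shows that orders three and four suffice under the Hall-type condition. With $k=\tau(\G)+1$, it shows that order $2\tau(\G)+2$ suffices for any irreducible graph with latent variables. The output is $\G$ itself under a further counting condition, in line with the uniqueness results of \citet{adams}.

\begin{Corollary}[Exact Recovery]\label{cor:exact}
In Theorem \ref{thm:main}, suppose also that $\G$ is acyclic and that $|\Gamma(S)\setminus\Gamma(v)|>|S|$ for all $v\in\V$ and all nonempty $S\subseteq\Lat\setminus\{v\}$. Then the output is $\G$, up to the names of the latent variables. The inequality holds if every latent variable is the only parent of two of its children.
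\end{Corollary}

\begin{Remark}
Inputs (a)--(c) do not change when an independent Gaussian vector with arbitrary covariance is added to $\X$. Theorem \ref{thm:main} thus tolerates correlated Gaussian measurement error.
\end{Remark}

\begin{Remark}
We assume generic coefficients where \citet{xie} assume rank faithfulness. Both assumptions exclude a null set, though not necessarily the same one. Also, Phase II is exponential in $\Delta$, whereas the method of \citet{liliu} runs in polynomial time on its smaller class.
\end{Remark}

\subsection{Illustration of the LoCaSL Algorithm}

Let $X_1=L+\varepsilon_1$ and $X_2=X_1-2L+\varepsilon_2$, where $L,\varepsilon_1,\varepsilon_2$ are centered standard exponential variables. The load is one. We index tensor entries by the number of indices equal to $2$, so that $T_4=(12,0,12,0,18)$ and $T_3=(4,0,4,2)$.

\medskip\noindent\textbf{Phase I.} The space $\U$ is spanned by $(12,0,12;4,0)$, $(0,12,0;0,4)$ and $(12,0,18;4,2)$. Its elements $(y;y')$ are described by $3y'_0=y_0$ and $3y'_1=-y_0+y_1+y_2$. For $(R,R')\in\U^+$, the two contractions give $3R'_1=-R_0+R_1+R_2$ and $3R'_1=R_1$. Hence $\W_3=\{R:R_0=R_2\}$, and the cubic PGIN form is $x_1^3-x_1x_2^2$. Its zeros are the directions $(0,1)$, $(1,1)$ and $(1,-1)$, so there is one latent variable.

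\medskip\noindent\textbf{Phase II.} One sparsest choice of relations is $e_2=(0,1)$, $e_1=(1,1)-(0,1)$ and $0=(1,-1)-(1,1)+2(0,1)$. It gives the edges $X_1\to X_2$, $L\to X_1$ and $L\to X_2$. Other ways of breaking ties give equivalent graphs.

\subsection{Implementation with Finite Data}

Given $N$ independent observations, we use sample cumulants and treat singular values below $N^{-1/4}$ as zero in every rank decision. We read off the entries of $\tilde A$ as $\langle R_v,\iota_u^{-1}\iota_{e_i}R_v\rangle$, using unit eigenvectors and the pseudoinverse.

\begin{Proposition}[Consistency]\label{prop:cons}
In cases (b) and (c) of Theorem \ref{thm:main}, suppose that the noises have finite moments of twice the highest order used. With probability tending to one, the output is a sparsest graph equivalent to $\G$. The columns of $\tilde A$ are estimated, up to order, with error $O_P(N^{-1/2})$.
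\end{Proposition}

\section{Optimality Results}\label{sec:opt}

We first ask how far independence tests could go if arbitrary linear statistics were allowed. They need exactly one more child than our Hall-type condition.

\begin{Theorem}[Reach of Independence Tests]\label{thm:gin}
Let $B$ be generic.
\begin{itemize}
\item[(a)] Suppose that $|\Out(S)|\ge|S|+2$ for all nonempty $S\subseteq\Lat$. Then $x\ne0$ is parallel to a column of $A$ if and only if $(u^\tp x)(z^\tp x)=0$ whenever $u^\tp\X\CI z^\tp\X$.
\item[(b)] Suppose that $p\ge1$ latent variables are parents of all $n=p+1$ observed variables. Then no nonzero $u,z$ satisfy $u^\tp\X\CI z^\tp\X$.
\end{itemize}
\end{Theorem}

Next we show that none of the orders in Theorem \ref{thm:main} can be lowered. Let $\G_k$ consist of the edge $X_1\to X_2$ and $k-1$ latent parents of both variables. Let $\G_k'$ have $X_2\to X_1$ instead. Both graphs have load $k-1$.

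\begin{Theorem}[Optimality of the Orders]\label{thm:lower}
For every $k\ge2$, the graphs $\G_k$ and $\G'_k$ are not equivalent. Nevertheless, the following statements hold on a nonempty open set of pairs of coefficient matrices.
\begin{itemize}
\item[(a)] Neither model has a nonzero PGIN form of degree at most $k$.
\item[(b)] There are noises as in Theorem \ref{thm:main}(b) for which the two models have the same cumulants up to order $2k$.
\item[(c)] There are noises as in Theorem \ref{thm:main}(c) for which the two models have the same cumulants up to order $2k-1$.
\end{itemize}
For $k=2$, the ambiguity in (c) affects an open set of coefficients and noise cumulants of $\G_2$.
\end{Theorem}

Part (b) also shows that some condition on $t$ is needed in Theorem \ref{thm:main}(c). The graph $\G_3$ shows that $|\Out(S)|>|S|$ cannot be relaxed to $|\Out(S)|\ge|S|$ at order four, even among irreducible graphs. For general $k$ the bounds are worst-case statements. When $k$ is large, lower orders distinguish $\G_k$ from $\G_k'$ if the noise cumulants of all orders are jointly generic \citep{schkoda}.

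\section{Conclusion}\label{sec:con}

We extended the GIN condition to polynomials and showed that counts of children control the order of the statistics needed to learn a latent causal structure. Order four suffices well beyond the pure-children setting, and order $2\tau+2$ suffices in general. Our results are theoretical, and we have not evaluated the algorithm on data. Two questions remain open: whether order four suffices for all $2$-admissible graphs, and whether Phase II can be made polynomial at load one without a degree bound.

\appendix
\section{Differences from Previous Work}\label{app:prev}

\begin{enumerate}
\item \emph{Identifiability.} Identifiability up to equivalence from the full distribution is due to \citet{dai}, and selecting a sparsest solution goes back to \citet{adams}. Our Phase I solves the OICA problem that those works take as given. The new parts are the graphical bounds on the order, their optimality, and the running time.
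\item \emph{Characteristic functions.} Theorem \ref{thm:math} adapts the classical proof of the Darmois--Skitovich theorem \citep{klr}. Similar statements are known for ridge functions \citep{diaconis}. \citet{goyal} use derivatives of $\psi$ for OICA, with $(\mathrm I_k)$ as an assumption.
\item \emph{Point configurations.} Deriving $(\mathrm I_k)$ from a count of points in subspaces by matroid partition is an idea of \citet{ek}; see also \citet{nagel}. Related counts govern generation by quadrics \citep{green} and uniqueness of tensor decompositions \citep{lovitz}. We obtain the count from the graph and extend the argument to lifted columns. The peeling lemma is in the spirit of the Horace method of polynomial interpolation.
\item \emph{Tensor methods.} Fourth-order methods for OICA include those of \citet{foobi} and \citet{wang}. A latent variable with two children produces three columns in a plane, and then $T_4$ has no unique decomposition \citep{shi}. We resolve this with $T_3$. Combining consecutive orders is an idea that \citet{schkoda} use for pairs of observed variables. Treating all variables jointly is what makes our order depend on the load and not on the number of confounders.
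\end{enumerate}

\section{Proofs}\label{app:proofs}

We use four classical results.
\begin{itemize}
\item \textbf{Darmois--Skitovich} \citep{klr}. If two linear combinations of independent variables are independent, every variable that appears in both is Gaussian or constant.
\item \textbf{Marcinkiewicz} \citep{klr}. If the logarithm of a characteristic function is a polynomial near zero, the distribution is Gaussian or constant.
\item \textbf{Generic rank} \citep{edmonds}. The generic rank of a matrix with a prescribed zero pattern is the size of a maximum matching in the pattern. By Hall's theorem, its nullity is $\max_S(|S|-|\{\text{rows meeting }S\}|)$, where $S$ ranges over sets of columns. This applies to submatrices of $I-B$, since rescaling columns frees the diagonal entries.
\item \textbf{Matroid partition} \citep{ef}. Given matroids with rank functions $\rho_1,\dots,\rho_k$ on a finite set, the set can be partitioned into $F_1,\dots,F_k$, with $F_j$ independent in the $j$th matroid, if and only if $|F|\le\sum_j\rho_j(F)$ for all subsets $F$.
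\end{itemize}

\subsection*{Proof of Theorem \ref{thm:math}}
\begin{proof}
Near the origin, $\psi(s)=\sum_v\psi_v(a_v^\tp s)$, where $\psi_v$ is the log-characteristic function of $\varepsilon_v$. Let $g$ be a form of degree $D$. In linear coordinates whose first coordinate is $a_v^\tp s$, one sees that
\[
g(\nabla)\big[\psi_v(a_v^\tp s)\big]=g(a_v)\,\psi_v^{(D)}(a_v^\tp s)
\]
as distributions. This proves the ``if'' part.

Conversely, suppose that $f(\nabla)\psi=0$ and $f(a_v)\ne0$. For each $w\ne v$, choose $h_w$ with $h_w^\tp a_w=0$ and $h_w^\tp a_v=1$. Put $g(x)=f(x)\prod_{w\ne v}h_w^\tp x$. Then $0=g(\nabla)\psi=f(a_v)\psi_v^{(D)}(a_v^\tp s)$, so $\psi_v$ is a polynomial near zero. By the Marcinkiewicz theorem, this contradicts the assumption on $\varepsilon_v$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:conn}}
\begin{proof}
By the Darmois--Skitovich theorem, $u^\tp\X\CI z^\tp\X$ holds exactly when the two statistics share no noise, that is, when $(u^\tp a_v)(z^\tp a_v)=0$ for all $v$. Now apply Theorem \ref{thm:math}. A statistic that shares no noise with any member of $\mathbf Z$ is independent of the whole vector $\mathbf Z$, which gives the second claim.
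\end{proof}

\subsection*{Proof of Theorem \ref{thm:graph}}

For $F\subseteq\V$, let $r(F)$ and $\hat r(F)$ be the dimensions spanned by the columns and by the lifted columns indexed by $F$. We write $F+v$ for $F\cup\{v\}$.

\begin{Lemma}[Counting]\label{lem:count}
Let $B$ be generic and let $r(F)<|F|$. Then some nonempty $S\subseteq\Lat$ satisfies $|F|-r(F)\le|S|$ and $|\Out(S)|\le r(F)$.
\end{Lemma}
\begin{proof}
Since $A(I-B)=E$ and $A$ has rank $n$, the latent columns of $I-B$ form a basis of $\ker A$. The number $\nu=|F|-r(F)$ is the dimension of the space of kernel vectors supported in $F$. So it is the nullity of $(I-B)_{\V\setminus F,\Lat}$. The generic rank formula gives a set $S$ with $\nu=|S|-|\Gamma(S)\setminus F|$. Hence $|S|\ge\nu>0$, and
\[
|F|\ge|\Gamma(S)|-|\Gamma(S)\setminus F|=|S|+|\Out(S)|-(|S|-\nu)=|\Out(S)|+\nu.\qedhere
\]
\end{proof}

\begin{Lemma}[Bounded Load]\label{lem:load}
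If $\tau(\G)\le k-1$ and $B$ is generic, then $(\mathrm I_k)$ and part 3 of the theorem hold.
\end{Lemma}
\begin{proof}
Every nonempty $S\subseteq\Lat$ satisfies $|S|\le(k-1)(|\Out(S)|-1)$. Fix $v$ and let $F\subseteq\V\setminus\{v\}$. Then
\begin{equation}\label{eq:segre}
|F|\le k\,\big(r(F+v)-1\big).
\end{equation}
This is clear if the columns in $F+v$ are independent. Otherwise, Lemma \ref{lem:count} gives $|F|+1-r(F+v)\le(k-1)(r(F+v)-1)$, which is \eqref{eq:segre}.

\emph{Property $(\mathrm I_k)$.} Consider the matroid of the vectors $a_w$, $w\neq v$, taken modulo $a_v$. Its rank function is $\rho(F)=r(F+v)-1$. By \eqref{eq:segre}, the set $\V\setminus\{v\}$ splits into $k$ independent sets $F_1,\dots,F_k$. For each $j$ there is therefore a vector $u_j$ with
\begin{equation}\label{eq:uj}
u_j^\tp a_v=1,\qquad u_j^\tp a_w=0\quad(w\in F_j).
\end{equation}
The functional $u_1\otimes\dots\otimes u_k$ equals one on $a_v^{\otimes k}$ and zero on every other $a_w^{\otimes k}$. As $v$ was arbitrary, $(\mathrm I_k)$ follows.

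\emph{Property $(\mathrm J_k)$.} Suppose that the relation in $(\mathrm J_k)$ holds and that $c_v$ is not a multiple of $\hat a_v$. Take $k-1$ copies of the matroid above. As the $k$th matroid, take the vectors $\hat a_w$, $w\ne v$, modulo $\spn(\hat a_v,c_v)$. Its rank function satisfies $\hat\rho(F)\ge\hat r(F+v)-2$. We claim that
\[
|F|\le(k-1)\rho(F)+\hat\rho(F).
\]
If the columns in $F+v$ are independent, this follows from $\rho(F)=|F|$. Otherwise $F+v$ supports a circuit. If $t$ is not orthogonal to it, then $\hat r(F+v)=r(F+v)+1$. So $\hat\rho(F)\ge\rho(F)$, and \eqref{eq:segre} proves the claim. Under the strict inequalities of part 3, Lemma \ref{lem:count} makes \eqref{eq:segre} strict for dependent $F+v$. Then the bound $\hat\rho(F)\ge\rho(F)-1$, valid for every $t$, is enough.

Let $F_1,\dots,F_k$ be the resulting partition, and choose $u_1,\dots,u_{k-1}$ as in \eqref{eq:uj}. The vectors $c_v$, $\hat a_v$ and $\hat a_w$ for $w\in F_k$ are linearly independent. So there are functionals $\phi_1,\phi_2$ that vanish on $\hat a_w$ for $w\in F_k$ and are dual to the pair $(c_v,\hat a_v)$. Apply $\phi_1\otimes\phi_2\otimes u_1\otimes\dots\otimes u_{k-1}$ to the relation. The term of $v$ gives one and every other term gives zero, a contradiction.
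\end{proof}

\begin{Lemma}[Peeling]\label{lem:peel}
Let $\G'$ arise from $\G$ by a $\sigma$-peeling. If some parameters of $\G'$ satisfy $(\mathrm I_k)$, so do some parameters of $\G$. If $\sigma=2$, the same is true of $(\mathrm I_k)$ and $(\mathrm J_k)$ together.
\end{Lemma}
\begin{proof}
Keep the given parameters on $\G'$, with columns $a'_v$, and extend $t$ arbitrarily. Give weight zero to all edges leaving a vertex of $C$, and to all edges entering $C$ from outside $P$. Let $M=B_{C,P}$ be generic. Then
\[
a_i=e_i\quad(i\in C),\qquad a_v=\Phi a'_v\quad(v\notin C),
\]
where $\Phi$ is the identity on the coordinates $\X\setminus C$ and maps $\R^P$ to $\R^C$ by $M$. By the generic rank formula, $M$ keeps full column rank after any $\sigma$ rows are deleted. Thus $\Phi$ is injective. Moreover, for each $i\in C$ there is a vector $u$ supported in $C$ with $u^\tp\Phi=0$ and $u_i=1$. If $\sigma=2$, we can also require $u_j=0$ for any one prescribed $j\ne i$.

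\emph{Property $(\mathrm I_k)$.} Suppose that $\sum_v\gamma_va_v^{\otimes k}=0$. Applying $u\otimes e_i^{\otimes(k-1)}$ gives $\gamma_i=0$ for each $i\in C$. The other coefficients vanish by the injectivity of $\Phi$ and $(\mathrm I_k)$ for $\G'$.

\emph{Property $(\mathrm J_k)$.} Let $\sigma=2$, and suppose that the relation in $(\mathrm J_k)$ holds. Contracting its last $k-1$ factors with $u$ gives $\sum_{j\in C}u_j^{k-1}c_j\wedge\hat a_j=0$. Let $\phi$ be any functional that vanishes on the $\hat a_j$ with $u_j\ne0$. Applying it to the first factor gives $\sum_ju_j^{k-1}\phi(c_j)\hat a_j=0$. The $\hat a_j$, $j\in C$, are independent, so $\phi(c_i)=0$. Hence $c_i\in\spn\{\hat a_j:u_j\ne0\}$. Any $j\ne i$ can be excluded from this span, so $c_i$ is a multiple of $\hat a_i$.

Only the terms with $v\notin C$ remain. For them, $\hat a_v=\hat\Phi\hat a'_v$ with $\hat\Phi=\Phi\oplus1$. Apply to the first factor a functional $\phi$ that vanishes on the range of $\hat\Phi$, and drop the extra coordinate. This gives $\sum_{v\notin C}\phi(c_v)a_v^{\otimes k}=0$, so $\phi(c_v)=0$ by $(\mathrm I_k)$. Thus each $c_v$ lies in the range of $\hat\Phi$. By injectivity, the relation is the image of a relation for $\G'$, and $(\mathrm J_k)$ for $\G'$ completes the proof.
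\end{proof}

\begin{proof}[Completion of the proof]
Property $(\mathrm I_k)$ says that a matrix with $m$ columns has rank $m$. The linear map $(c_v)_v\mapsto\sum_v(c_v\wedge\hat a_v)\otimes a_v^{\otimes(k-1)}$ has rank at most $mn$. Under $(\mathrm I_k)$, property $(\mathrm J_k)$ says that its rank equals $mn$. The entries of both matrices are rational in $B$ and polynomial in $t$. So if these ranks are attained at one point, they are attained generically. Parts 1 and 2 now follow from Lemmas \ref{lem:load} and \ref{lem:peel} by induction on the number of peelings.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:classes}}
\begin{proof}
Let $S\subseteq\Lat$ be nonempty.

(i) For each set $\mathcal L$, a nonzero term in each of the two determinants assigns two children to each member, and all these children are distinct. List the sets in any order, and let each latent variable use the first set that contains it. A child assigned through one set has no parent outside that set, so it is not assigned again later. Hence $|\Ch(S)|\ge2|S|$. The causally first member of $S$ is not in $\Ch(S)$, so $|\Out(S)|\ge2|S|-(|S|-1)=|S|+1$.

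(ii) Let $o_\ell$ be the distinguished observed child of $\ell$. These children are distinct, by acyclicity. The causally last member $\ell$ of $S$ has another child $w$, and $w\notin S$. If $w=o_{\ell'}$ for some other $\ell'\in S$, then $\ell$ would be an ancestor of $\ell'$, which is impossible. So $|\Out(S)|\ge|S|+1$.

(iii) Peel with $(P,C)=(\mathcal L_j,C_j)$ for $j=1,\dots,h$. At step $j$, the set $C_j$ is observed and, by disjointness, still present. The final graph has no latent variables.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:forms}}
\begin{proof}
By $(\mathrm I_k)$, the vector $(\langle F,a_v^{\otimes k}\rangle)_v$ ranges over all of $\R^{\V}$ as $F$ varies. With \eqref{eq:cum}, this proves part 1. In part 2, it gives
\[
\U=\spn\{(a_v^{\otimes k},\,t_va_v^{\otimes(k-1)})\},\qquad\U_0=\W_k .
\]
Hence $\U^+$ contains every pair $(a_v^{\otimes(k+1)},t_va_v^{\otimes k})$.

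Conversely, let $(R,R')\in\U^+$. Expanding its $n$ contractions in the above basis of $\U$ gives vectors $g_v\in\R^n$, and $R'\in\U_0$ gives scalars $d_v$, such that
\[
R=\sum_vg_v\otimes a_v^{\otimes k},\qquad R'=\sum_vt_v\,g_v\otimes a_v^{\otimes(k-1)}=\sum_vd_v\,a_v^{\otimes k}.
\]
The symmetry of $R$ in its first two factors and the two expressions for $R'$ yield
\[
\sum_v(g_v\wedge a_v)\otimes a_v^{\otimes(k-1)}=0,\qquad\sum_v(t_vg_v-d_va_v)\otimes a_v^{\otimes(k-1)}=0 .
\]
These are the components of the relation in $(\mathrm J_k)$ for $c_v=(g_v,d_v)$. So each $g_v$ is a multiple of $a_v$, and $R\in\W_{k+1}$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:dir}}
\begin{proof}
By $(\mathrm I_k)$, the columns are nonzero and pairwise nonparallel. For generic $u$, the map $\iota_u$ sends the tensors $a_v^{\otimes(k+1)}$ to nonzero multiples of the independent tensors $a_v^{\otimes k}$. So the former are a basis of $\W_{k+1}$, and $\iota_u$ is invertible. In this basis, $\iota_u^{-1}\iota_z$ is diagonal with entries $z^\tp a_v/u^\tp a_v$. These are distinct for generic $z$. Taking $z=e_i$ gives the last claim.
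\end{proof}

\subsection*{Proof of Proposition \ref{prop:sparse}}
\begin{proof}
Permuting or rescaling the columns of $A$ only permutes or rescales the rows of $Q$, so we may take $\tilde A=A$. Call $Q$ \emph{feasible} if it is invertible and $AQ=E$.

\emph{Running time.} Every kernel vector is a sum of circuits supported within its support. So some sparsest basis of $\ker A$ consists of circuits, and the greedy rule for matroids finds one. The matrix $I-B$ is feasible and has at most $\Delta+1$ nonzero entries per column. Hence no larger support is ever examined. The row permutation exists because $\det Q\neq0$, and it is found by bipartite matching.

\emph{Correctness.} Let $\Pi\subseteq\V\times\V$ be a pattern that supports an invertible matrix. Let $\M(\Pi)$ be the Zariski closure of the image of $Q\mapsto EQ^{-1}$ on such matrices. This variety is irreducible, and its dimension is the maximal rank of the differential. Rescaling latent columns of $Q$ does not change $EQ^{-1}$, so
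\begin{equation}\label{eq:dim}
\dim\M(\Pi)\le|\Pi|-|\Lat| .
\end{equation}
Let $\Pi_\G$ be the pattern of $I-B$. A generic matrix with this pattern has the form $D(I-B)$ with $D$ diagonal, so $\M(\Pi_\G)=\M(\G)$. Put $\delta=\dim\M(\G)$. There are finitely many patterns, and each $\M(\Pi)$ is invariant under rescaling columns. So for generic $B$, $A\in\M(\Pi)$ implies $\M(\G)\subseteq\M(\Pi)$.

Choose a feasible $Q_0$, with columns $q_v$, whose support $\Pi_0\subseteq\Pi_\G$ is minimal under inclusion. Let $y\in\ker A$ be supported within the support of $q_v$. We claim that $y=0$ if $v$ is observed, and that $y$ is a multiple of $q_v$ if $v$ is latent. Expand $y$ in the latent columns of $Q_0$, and let $y'$ be $y$ with the $q_v$ term removed, if there is one. If $y'\ne0$, subtracting a suitable multiple of $y'$ from $q_v$ shrinks its support and preserves feasibility. This contradicts minimality and proves the claim.

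The differential at $Q_0$ is $Y\mapsto-AYQ_0^{-1}$. By the claim, its kernel on matrices supported in $\Pi_0$ has dimension $|\Lat|$. Therefore $|\Pi_0|-|\Lat|\le\dim\M(\Pi_0)\le\delta$.

Now let $\Pi$ be the support of a sparsest feasible matrix. Then $A\in\M(\Pi)$, so $\M(\G)\subseteq\M(\Pi)$, and
\[
\delta\le\dim\M(\Pi)\le|\Pi|-|\Lat|\le|\Pi_0|-|\Lat|\le\delta .
\]
By irreducibility, $\M(\Pi)=\M(\G)$. Permuting the rows of $\Pi$ permutes the columns of $\M(\Pi)$, so the output is equivalent to $\G$. It has $\delta+|\Lat|-m$ edges. By \eqref{eq:dim}, every equivalent graph has at least that many.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Theorem \ref{thm:graph} gives $(\mathrm I_k)$, and in case (c) also $(\mathrm J_k)$. So $\W_{k+1}$ is computed correctly, by Theorem \ref{thm:math} in case (a) and by Proposition \ref{prop:forms} otherwise. All linear systems involved have size $n^{O(k)}$. Proposition \ref{prop:dir} gives $m$ and $\tilde A$, and Proposition \ref{prop:sparse} gives the graph.
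\end{proof}

\subsection*{Proof of Corollary \ref{cor:exact}}
\begin{proof}
A feasible matrix has the form $Q=(I-B)Y$, where $Y$ is invertible and $EY=E$. After a permutation of its latent columns, $Y$ has no zero on its diagonal. So $q_v=(I-B)y$, where $y$ has support $S+v$ for some $S\subseteq\Lat\setminus\{v\}$. Let $Z$ be the set of positions in $\Gamma(S+v)$ at which $q_v$ vanishes.

The rows of $(I-B)_{Z,S+v}$ are independent. Otherwise, by the generic rank formula, a minimal dependent set of $j$ rows meets exactly $j-1\ge1$ columns and has rank $j-1$. This would force $y$ to vanish on those columns. As the rows annihilate $y\neq0$, we get $|Z|\le|S|$. Hence $q_v$ has at least $|\Gamma(v)|+|\Gamma(S)\setminus\Gamma(v)|-|S|$ nonzero entries, which exceeds $|\Gamma(v)|$ unless $S=\emptyset$. So a sparsest $Q$ equals $I-B$ up to the order and scale of its latent columns. A triangular pattern has only one perfect matching, so the output is $\G$.

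For the last claim, the set $S$ has $2|S|$ children that are not children of $v$. If none of them is $v$, we are done. If one of them is $v$, its parent lies in $S\setminus\Gamma(v)$ by acyclicity. This gives two elements of $\Gamma(S)\setminus\Gamma(v)$ when $|S|=1$. When $|S|\ge2$, we have $2|S|-1>|S|$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:cons}}
\begin{proof}
Fix generic $u,z$. The sample cumulants have error $O_P(N^{-1/2})$. If a matrix is estimated at this rate, the threshold $N^{-1/4}$ finds its rank with probability tending to one. The projectors onto its range and kernel are then estimated at the same rate, since spectral projectors are smooth in the presence of a gap. Each subspace in Phase I is the range or kernel of a matrix that depends smoothly on the cumulants and on earlier projectors. Pseudoinverses of fixed rank and eigenvectors of simple eigenvalues are smooth as well. This gives the rate for $\tilde A$. The supports chosen in Phase II depend only on finitely many ranks of matrices built from $\tilde A$, unit vectors and normalized circuits. All these ranks are correct with probability tending to one.
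\end{proof}

\subsection*{Proof of Theorem \ref{thm:gin}}
\begin{proof}
(a) By Lemma \ref{lem:count}, any two columns are independent, and $|F|\le2r(F)-2$ whenever $|F|\ge2$. The ``only if'' part follows from the Darmois--Skitovich theorem. Suppose that $x$ is parallel to no column. The matroid of the columns modulo $x$ has rank at least $\max\{1,r(F)-1\}$ on each nonempty $F$. So $\V$ splits into two independent sets $F_1,F_2$ of this matroid. Choose $u$ orthogonal to the columns in $F_1$ and $z$ orthogonal to those in $F_2$, with $u^\tp x=z^\tp x=1$. Then $u^\tp\X$ and $z^\tp\X$ share no noise and are independent.

(b) If all other edges have weight zero, the columns of these $2p+1$ variables form $[I\;M]$ with $M$ generic, and any $n$ of them are independent. The same therefore holds for generic $B$. A hyperplane contains at most $p$ of these columns, so two hyperplanes cannot contain them all. Hence $u^\tp\X$ and $z^\tp\X$ share a noise and are dependent.
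\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The mixing matrix of $\G_k$ has the column $(0,1)$ and $k$ further columns with arbitrary nonvertical directions. For $\G'_k$ the two coordinates are exchanged. Every matrix in $\M(\G_k)$ has a zero in its first row, and a generic matrix in $\M(\G'_k)$ has none. So the graphs are not equivalent.

\emph{Coefficients and variances.} Choose coefficients for which all $2k+2$ columns $b_1,\dots,b_{2k+2}$ of the two models are pairwise nonparallel. Let the first model include directions near $30^\circ,90^\circ,150^\circ$, and the second include directions near $0^\circ,60^\circ,120^\circ$. These are open conditions. For each triple, the three tensor squares form a basis of $\Sym^2$ in which the identity has positive coefficients. Giving small variances to the remaining noises, we obtain positive variances for which both covariance matrices equal the identity.

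(a) A nonzero binary form of degree at most $k$ cannot vanish in $k+1$ directions. Apply Theorem \ref{thm:math}.

(b) Let $3\le d\le2k$. By the Vandermonde determinant, any $d+1$ of the tensors $b_j^{\otimes d}$ form a basis of $\Sym^d$. Since $d+1<2k+2$, each of them is a combination of the others. So there is a relation $\sum_j\gamma_jb_j^{\otimes d}=0$ in which all coefficients are nonzero and as small as we wish. Use $\gamma_j$ as the $d$th noise cumulant if $b_j$ belongs to the first model, and $-\gamma_j$ otherwise. Then $T_d$ is the same in both models. Choose small nonzero cumulants of order $2k+1$.

Centered noises with these cumulants exist. Let $\varphi$ be the centered Gaussian density with the required variance. Monomials are linearly independent on $[-1,1]$, so there are bounded functions $h_j$ supported there with $\int x^ih_j\varphi=\delta_{ij}$ for $0\le i,j\le2k+1$. The densities $\varphi\,(1+\sum_{j\ge1}\theta_jh_j)$, with $\theta$ small, realize all nearby moments up to order $2k+1$, and hence all nearby cumulants.

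(c) Start from (b) and perturb only the cumulants of order $2k$. Those of order $2k-1$ are nonzero, so $t$ ranges over an open set and can be made generic in both models.

Finally, let $k=2$. Consider the map from the coefficients and noise cumulants of $\G'_2$ to $(T_2,T_3)$. At the point constructed above, its differential is onto. Indeed, the variances account for $\Sym^2$. A cubic form that annihilates the derivatives of $T_3$ vanishes on the three columns and has a double zero at the latent one, so it is zero. The image thus contains a neighborhood of $(T_2,T_3)$. By continuity, every nearby parameter value of $\G_2$ is matched up to order three by a model on $\G_2'$.
\end{proof}

\end{document}
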